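# Competitive Equality Knapsack with Logistic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous equality knapsack problem with an antisymmetric S-shaped objective has an optimal solution with at most three distinct entries, however steep the objective is. We ask how many distinct levels are needed when an opponent allocates a budget at the same time. For shallow objectives and equal budgets, a randomly permuted two-level allocation is an equilibrium. For the logistic objective with large steepness $\beta$, the continuous relaxation has a unique equilibrium, and the number of levels grows quadratically. Each player uses $3m^2\beta^2/(4\pi^2)+O(\beta)$ levels if both have budget $m<1/2$ per item. If one budget is reduced by any fixed amount, each uses $m^2\beta^2/(2\pi^2)+O(\beta\log^2\beta)$ levels. We also determine how the levels are distributed, and we obtain the asymptotic support size of the equilibrium of Hirshleifer's symmetric contest.

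## 1 Introduction

This paper concerns a two-player version of a nonlinear knapsack problem.

**Definition 1.** Let $f:\mathbb R\to[0,1]$ satisfy $f(u)+f(-u)=1$. Let $\beta>0$ and $0<m_2\le m_1<\frac12$. In the *Competitive Nonlinear Knapsack* game, two players simultaneously choose $\mathbf x,\mathbf y\in[0,1]^n$ with $\sum_i x_i=nm_1$ and $\sum_i y_i=nm_2$. Player 1 receives

$$F(\mathbf x,\mathbf y)=\sum_{i=1}^n f\big(\beta(x_i-y_i)\big), \tag{CNK}$$

and player 2 receives $n-F(\mathbf x,\mathbf y)$. Mixed strategies are allowed.

For instance, $F$ may be the expected number of districts won when two campaigns divide their resources.

If all entries of $\mathbf y$ are equal, player 1 faces the symmetric nonlinear knapsack problem of Fravel, Hildebrand and Travis [5]. Their objectives are convex and then concave, and antisymmetric about the inflection point, as the probit and logistic curves are. They prove that some optimal solution is *trine*: its entries lie in $\{0,y,1\}$ for a single $y$.

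Antisymmetry is also the condition under which two players with the same response curve play a constant-sum game. It is therefore natural to ask whether the bound on the number of levels survives when the opponent optimizes too, and what replaces it if not.

As in [5], we relax the requirement that each level is used by an integer number of items.

**Definition 2.** In the *continuous relaxation* of (CNK), player $j$ chooses a probability measure $\mu_j$ on $[0,1]$ with mean $m_j$. Player 1 receives $\iint f(\beta(x-y))\,d\mu_1(x)\,d\mu_2(y)$, and player 2 receives one minus this amount. The *levels* of $\mu_j$ are the points of its support.

**Prior work.** When $f$ is a step function, (CNK) is a Colonel Blotto game and its relaxation is a General Lotto game. There the stronger player is uniform on $[0,2m_1]$, and the weaker player mixes this distribution with an atom at zero (Myerson [10], Hart [6]). Vu, Loiseau and Silva [14] construct approximate equilibria for smoothed Blotto games, including the logistic one. Mazur [8] finds finitely supported equilibria for polynomial payoffs.

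For logistic $f$, the optimality conditions of the relaxation are the equilibrium conditions of Hirshleifer's contest [7]. The closest earlier work is by Ewerhart and Sun [3]. They show that the symmetric contest has a unique equilibrium, that its support is finite and contains zero, and that the support size grows at least linearly in the steepness. Unequal players and more than two players are treated in [2, 4]. The qualitative facts that we reprove below (finiteness, uniqueness and the atom at zero) are due to these authors in the contest setting. To our knowledge, the order of growth of the support was not known.

Our method borrows from rational approximation. In the symmetric case, the optimality conditions say that a rational function interpolates the logarithm at the mirror images of its own poles. This resembles the conditions of Meier and Luenberger [9]. Degrees quadratic in a logarithmic range, and linearly varying node densities, are familiar from approximation near branch points [11, 12, 13]. Lemma 3 uses the classical device of cancelling a boundary argument with a Cauchy integral. No result from these papers is needed in the proofs.

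**Contributions and outline.** The main result (Theorem 9) describes the equilibrium of the relaxation for logistic $f$ as $\beta\to\infty$.

| Budgets | Levels per player | Limiting distribution of the levels |
|---|---|---|
| $m_1=m_2$ | $\frac{3}{4\pi^2}m_1^2\beta^2+O(\beta)$ | triangular on $[0,2m_1]$, mode $m_1/2$ |
| $m_1>m_2$ | $\frac{1}{2\pi^2}m_1^2\beta^2+O(\beta\log^2\beta)$ | triangular on $[0,2m_1]$, mode $m_1$ |

In the last column, the levels of both players are pooled and counted with equal weight. The objective varies on the scale $1/\beta$, yet typical levels are only of order $1/\beta^2$ apart. Equal budgets require half as many levels again as unequal ones.

Section 2 shows that trine equilibria exist for small $\beta$. Section 3 turns the optimality conditions into an identity for a rational function. Section 4 uses this identity to count levels, and then applies the count to Hirshleifer's contest and to (CNK) with many items.

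## 2 Trine Equilibria

The following result covers the probit, logistic and arctangent curves.

**Theorem 1.** *Suppose that $f$ is $C^3$ near $0$ with $f'''(0)<0$, that $n\ge3$, and that $m_1=m_2=m$. Let $k\in\{1,\dots,n\}$ minimize $|n/k-3/2|$. For all sufficiently small $\beta$, it is an equilibrium of (CNK) for each player to divide the budget equally among $k$ uniformly random items.*

*Proof.* Put $y=nm/k$. Against the proposed strategy, $\mathbf x$ earns $\sum_iV(x_i)$, where

$$V(x)=\big(1-\tfrac kn\big)f(\beta x)+\tfrac kn f(\beta(x-y)).$$

Since $f''(0)=0$, we have $V''(x)=\beta^3f'''(0)(x-m)+o(\beta^3)$ uniformly on $[0,1]$. Adding an affine function to $V$, or multiplying it by a positive constant, does not change the best responses. We may therefore assume that $V\to h$ in $C^2[0,1]$, where $h(x)=-(x-m)^3$.

First maximize $\sum_ih(x_i)$ over $\mathbf x\ge0$ with $\sum_ix_i=nm$. By the KKT conditions, all positive entries of a maximizer have the same distance $d$ from $m$. We use the sliding argument of [5]. Suppose that $d>0$ and that both $m-d$ and $m+d$ occur as positive entries. Changing $d$ slightly in one such pair gives another maximizer, and a third positive entry would then violate the KKT conditions. Hence $nm=2m$, contrary to $n\ge3$.

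So the positive entries are equal. If there are $k'$ of them and $u=n/k'$, the value is $nm^3(u-1)(2-u)$. This is largest at $k'=k$. A tie would require $n/r+n/(r+1)=3$ for an integer $r\ge 1$, which forces $2r+1$ to divide $3$ and $n=2$. Also $1<n/k<2$, because some integer lies strictly between $n/2$ and $n$. Thus the maximizers are exactly the proposed allocations, and

$$y<1,\qquad h'(0)<h'(y),\qquad h''(y)<0.$$

For small $\beta$, every best response is close to one of these maximizers. The second inequality forces its entries near $0$ to vanish. The third forces its entries near $y$ to be equal. Hence the proposed allocations are the best responses. ∎

## 3 Structure of KKT Pairs

From now on, $f$ is the logistic function $\sigma(u)=1/(1+e^{-u})$. We multiply all levels by $\beta$, so strategies live on $[0,\beta]$ and have means $a_j=\beta m_j$. Write $j'$ for the opponent of $j$, and put

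$$V_j(x)=\int\sigma(x-y)\,d\mu_{j'}(y).$$

We first ignore the upper bound $\beta$, which will turn out to be slack.

**Definition 3.** A *KKT pair* consists of probability measures $\mu_1,\mu_2$ on $[0,\infty)$, with supports $S_1,S_2$, and numbers $\lambda_j>0$ and $\kappa_j$ such that

$$V_j(x)\le\lambda_jx+\kappa_j\quad\text{for }x\ge0,\qquad\text{with equality on }S_j.$$

The pair is *symmetric* if the two measures agree and the two lines agree.

For a KKT pair, define the slack $E_j$ and the function $p_j$ by

$$E_j(x)=\frac{\lambda_jx+\kappa_j-V_j(x)}{\lambda_j},\qquad p_j=\frac{V_j'}{\lambda_j}=1-E_j'.$$

The function $E_j$ is real-analytic and tends to $+\infty$ as $x\to+\infty$, so $S_j$ is finite. Since $E_j\ge0$ on $[0,\infty)$, its positive zeros have even order, and $p_j\le1$ on $S_j$. Also $\kappa_j\ge V_j(0)>0$.

Put $N_j=|S_j|$, $S_j^+=S_j\setminus\{0\}$ and $A=\max(S_1\cup S_2)$. A number $\Lambda\ge3$ *bounds* the pair if, for both players, $p_j\le\Lambda$ on $\mathbb R$ and $E_j\le\Lambda$ on $[0,A]$. We write $\ell=\log\Lambda$. Through Section 4.1, implied constants and the positive constants $c,C$ are absolute unless stated otherwise.

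**Lemma 2 (Existence).** *Let $q=a_2/a_1$ and $W=16(a_1+1)/q^2$. There is a KKT pair with means $a_1,a_2$ that is bounded by $2W$. If $a_1=a_2$, it can be chosen symmetric.*

*Proof.* By the minimax theorem, the game on $[0,W]$ has an equilibrium $(\mu_1,\mu_2)$. We can take $\mu_1=\mu_2$ if $a_1=a_2$. Let $v_j$ be the payoff of player $j$.

The concave envelope of $V_j$ on $[0,W]$ has value $v_j$ at $a_j$. A supporting line there gives $V_j(x)\le\lambda_jx+\kappa_j$ on $[0,W]$, with $\lambda_ja_j+\kappa_j=v_j$. Integrating against $\mu_j$ shows that equality holds on $S_j$. In the symmetric case, choose the same line for both players.

Player 2 could play $q\mu_1+(1-q)\delta_0$, and player 1 could play a mixture of $\mu_2$ and $\delta_W$. So both payoffs are at least $q/2$, and hence at most $1-q/2$. Moreover,

$$\int_0^\infty(1-V_j)\,dx=\int\log(1+e^y)\,d\mu_{j'}(y)\in[a_{j'},a_{j'}+1]. \tag{1}$$

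At $x_0=qW/4$, this gives $V_j(x_0)\ge1-q/4$. Thus $\lambda_j(x_0-a_j)\ge q/4$, and so $\lambda_j\ge1/W$.

Since $\kappa_j>0$, the line exceeds $1$ on $[W,\infty)$, and we have a KKT pair. Finally, $\kappa_j\le1$ gives $E_j\le2W$ on $[0,W]$, and $p_j\le W/4$. ∎

The slack extends meromorphically to the complex plane. The next lemma is the key step: a certain multiple of it is a rational function of $e^z$. Define

$$Z_j(z)=E_j(z)-2\pi\mathrm i,\qquad \xi_j(x)=\frac12-\frac1\pi\arctan\frac{E_j(x)}{2\pi}\in(0,1).$$

Thus $\arg Z_j(x)=-\pi\xi_j(x)$ for real $x$.

**Lemma 3 (Factorization).** *There is a continuous, zero-free function $\Psi_j$ on the strip $0\le\operatorname{Im}z\le\pi$ such that*

$$\log|\Psi_j(x+\mathrm i\theta)|=-\int_0^x\xi_j+O(\ell) \tag{2}$$

*throughout the strip and, with $t=e^z$,*

$$E_j(z)Z_j(z)\Psi_j(z)=R_j(t):=\frac{P_j(t)}{t\prod_{u\in S_{j'}}(t+e^u)^2}. \tag{3}$$

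*Here $P_j$ is a real polynomial of degree $2N_{j'}+1$ with no root in $(-\infty,0]$.*

*Proof.* Drop the index $j$. For $0<\operatorname{Im}z<2\pi$, define

$$\log\Psi(z)=\int_{\mathbb R}\Big(\frac1{1-e^{z-u}}-\mathbf 1_{u>0}\Big)\xi(u)\,du.$$

This is holomorphic, and it is real on $\operatorname{Im}z=\pi$. The function $\xi$ is $\Lambda$-Lipschitz. By the Plemelj formula, $\log\Psi$ extends continuously to the real axis, where its imaginary part is $\pi\xi$.

Taking real parts gives

$$\log|\Psi(x+\mathrm i\theta)|=-\int_0^x\xi+\int K_\theta(v)\,\xi(x-v)\,dv,\qquad K_\theta(v)=\frac12\Big(\operatorname{sgn}v-\frac{\sinh v}{\cosh v-\cos\theta}\Big).$$

The kernel is odd and satisfies $|K_\theta(v)|\le1/(e^{|v|}-1)$. Replacing $\xi(x-v)$ by $\xi(x-v)-\xi(x)$ bounds the last integral by

$$\int\frac{\min(1,\Lambda|v|)}{e^{|v|}-1}\,dv=O(\ell).$$

This proves (2).

Regard $R=EZ\Psi$ as a function of $t$ in the upper half-plane. It is real for $t>0$, because the arguments of $Z$ and $\Psi$ cancel. Since $\sigma(v+\mathrm i\pi)$ is real, $E(x+\mathrm i\pi)$ has imaginary part $\pi$, and $Z(x+\mathrm i\pi)$ is its complex conjugate. Therefore

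$$R(-e^x)=|Z(x+\mathrm i\pi)|^2\,\Psi(x+\mathrm i\pi)>0\qquad(x\notin S_{j'}). \tag{4}$$

By Schwarz reflection, $R$ is meromorphic on $\mathbb C\setminus\{0\}$. Its poles there are the points $-e^u$ with $u\in S_{j'}$, each of order exactly two.

It remains to examine $0$ and $\infty$, where constants may depend on the pair. We have $\xi(x)=2/x+O(x^{-2})$ as $x\to+\infty$, and $\xi(x)=1-2/|x|+O(x^{-2})$ as $x\to-\infty$. Also $|EZ|\asymp x^2$ at both ends of the strip. By (2), $|R(t)|\asymp1$ near $\infty$ and $|R(t)|\asymp1/|t|$ near $0$. Hence $R$ is rational and has the stated form. ∎

The support accounts for all but a bounded number of the roots of $P_j$. Let $\varepsilon$ be the number of players whose support contains $0$.

**Lemma 4 (Roots).** *We have $\varepsilon\in\{1,2\}$ and $|N_1-N_2|\le1$. Moreover,*

$$P_j(t)=\gamma_j\,(t-\tau_j)\,Q_j(t)\prod_{u\in S_j^+}(t-e^u)^2, \tag{5}$$

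*where $\gamma_j\neq0$ and $0<\tau_j\le1$, and*

$$Q_1(t)Q_2(t)=\prod_{k=1}^{\varepsilon}(t-\rho_k)(t-\rho_k').$$

*For each $k$, either $|\rho_k|=|\rho_k'|$ or both roots lie in $(0,1]$. For a symmetric pair, $\varepsilon=2$ and the two quadratic factors can be taken equal.*

*Proof.* By (3), the positive roots of $P_j$ correspond to the real zeros of $E_j$, with multiplicity. Roots greater than $1$ therefore have even multiplicity, and nonreal roots come in conjugate pairs. Since the degree is odd, an odd number of roots lie in $(0,1]$.

This gives (5) and the pairing, with

$$\deg Q_j=2\big(N_{j'}-|S_j^+|\big).$$

These degrees are nonnegative, so $|N_1-N_2|\le1$. Their sum is $2\varepsilon$.

Suppose that $\varepsilon=0$. Then every support point is an interior minimum of the corresponding slack, so $V_j''\le0$ on $S_j$. Since $\sigma''$ is odd,

$$\int V_1''\,d\mu_1+\int V_2''\,d\mu_2=0.$$

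Hence $E_1''$ vanishes on $S_1$, and these zeros of $E_1$ have order at least four. This contradicts $\deg Q_1=0$.

For a symmetric pair, both supports therefore contain $0$, and $P_1=P_2$. ∎

We also need bounds on the gaps between levels. They follow from the elementary inequalities

$$\sigma'(v+d)\le4e^{-d}\sigma'(v),\qquad \int_v^\infty\sigma'=\sigma(-v)\le2\sigma'(v)\qquad(v,d\ge0). \tag{6}$$

**Lemma 5 (Gaps).**

(a) *On $[0,A]$ we have $\min(E_1,E_2)\le\ell+6$.*

(b) *A symmetric pair is bounded by $\Lambda=3$ and satisfies $A\le1/\lambda\le A+4$.*

*Proof.* (a) Let $u<u'$ be consecutive points of $S_1\cup S_2$, with $u'\in S_j$, and suppose that $u'>u+\ell$. By (6), the atoms at or below $u$ contribute at most $4\Lambda e^{-(x-u)}$ to $p_j(x)$ for $x\ge u$. Their contribution to $\int_{u+\ell}^{u'}p_j$ is thus at most $4$. The atoms at or above $u'$ contribute at most $2p_j(u')\le2$. Hence

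$$0=E_j(u')\ge E_j(u+\ell)+(u'-u-\ell)-6.$$

So every gap has length at most $\ell+6$. At the left end of a gap one slack vanishes, and both slacks have derivative at most $1$. Since $0\in S_1\cup S_2$, the claim follows.

(b) The atoms on either side of $x$ contribute no more to $p(x)$ than they do at the nearest atom on that side. Since $p\le1$ at every atom, we get $p\le2$ and $|E'|\le1$.

For consecutive atoms $u<u'$, the equalities $E(u)=E(u')=0$ and (6) give $u'-u=\int_u^{u'}p\le4$. Thus $E\le2$ on $[0,A]$.

Finally, $\int_{\mathbb R}p=1/\lambda$ and $\int_0^Ap=A$. Each of the two tails contributes at most $2$, by (6). ∎

## 4 Counting Levels

### 4.1 Levels of a KKT Pair

Fix a KKT pair with $A\ge1$, bounded by $\Lambda$. Let $T$ be the multiset union of $S_1^+$ and $S_2^+$. We measure the local density of $T$ by

$$g(x)=\sum_{u\in T}2\log\coth\frac{|x-u|}2,\qquad G(x)=\int_x^{x+1}g.$$

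The expansion

$$2\log\coth\frac{|v|}2=4\sum_{r\text{ odd}}\frac{e^{-r|v|}}r \tag{7}$$

shows that each summand of $g$ has integral $\pi^2$. It also shows that the contribution of $u$ to $G(x)$ is comparable to $e^{-|x-u|}$, so

$$G(x)\asymp\sum_{u\in T}e^{-|x-u|}. \tag{8}$$

Let $b_k$ be the point of $[0,A]$ nearest to $\log|\rho_k|$. By Lemma 4, using $\rho_k'$ gives the same point. Define

$$H(x)=2\sum_{k=1}^\varepsilon\min(x,b_k)-\int_0^x(\xi_1+\xi_2).$$

Evaluating (3) on the negative axis relates $G$ to $H$.

**Lemma 6 (Density).** *We have $G(x)=H(x)+O(\ell)$ on $[0,A]$, and $H(A)=O(\ell)$.*

*Proof.* We first bound the slack away from the real axis. For $0\le\theta\le3\pi/4$,

$$|\sigma'(v+\mathrm i\theta)|=\frac1{2(\cosh v+\cos\theta)}\le C\sigma'(v).$$

So $E_j'=O(\Lambda)$ in this range, and

$$E_j(x+\mathrm i\theta)=O(\Lambda)\qquad(-2\le x\le A+2,\quad 0\le\theta\le3\pi/4). \tag{9}$$

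In the strip $0<\operatorname{Im}z<\pi$ we have $\operatorname{Im}\sigma>0$, and hence $\operatorname{Im}Z_j<-\pi$. Thus $\log(|Z_j|/\pi)$ is a positive harmonic function there. Such a function dominates the Poisson integral of its boundary values. Applying this at $x+\mathrm i\pi/2$ and using (9) gives

$$\int_x^{x+1}\log|Z_j(v+\mathrm i\pi)|\,dv=O(\ell)\qquad(-2\le x\le A+1). \tag{10}$$

Now put $s=e^x$. By (3) and (5),

$$|R_1(-s)R_2(-s)|=|\gamma_1\gamma_2|\;e^{g(x)}\;\frac{(s+\tau_1)(s+\tau_2)}{s^2}\;\prod_{k=1}^\varepsilon\frac{|s+\rho_k|\,|s+\rho_k'|}{(s-1)^2}. \tag{11}$$

Take logarithms and average over $[x,x+1]$, where $-2\le x\le A+1$. By (2), (4) and (10), the left side gives $-\int_0^x(\xi_1+\xi_2)+O(\ell)$. On the right, the factor containing $\tau_1,\tau_2$ gives $O(1)$. Uniformly in complex $\rho\ne0$,

$$\int_x^{x+1}\log|e^v+\rho|\,dv=\max(x,\log|\rho|)+O(1),$$

because $|e^v+\rho|$ lies between $\big|e^v-|\rho|\big|$ and $e^v+|\rho|$. So the $k$th factor of the product gives $-2\min(x,b_k)+O(1)$, plus a term independent of $x$. Therefore

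$$G(x)=\Gamma+H(x)+O(\ell)\qquad(-2\le x\le A+1) \tag{12}$$

for some $\Gamma$ independent of $x$.

All atoms lie in $[0,A]$, so (7) gives $G(-2)\le G(-1)/e$ and $G(A+1)\le G(A)/e$. On the other hand, $H$ is $4$-Lipschitz, so by (12) the function $G$ changes by $O(\ell)$ over each of these unit steps. Hence $G(-1)$ and $G(A)$ are $O(\ell)$. Since $H(0)=0$, equation (12) gives first $\Gamma=O(\ell)$ and then $H(A)=O(\ell)$. ∎

Evaluating (3) on the positive axis shows that both slacks are small wherever the levels are dense.

**Lemma 7 (Slack).** *For $0\le x\le A$, we have $E_j(x)\le\exp\big(C\ell-cG(x)\big)$.*

*Proof.* The polynomial $P_j$ has at most two roots in the open upper half-plane. Choose $\theta\in[\pi/4,3\pi/4]$ at distance at least $\pi/12$ from their arguments. With $s=e^x$, we compare $|R_j(s)|$ to $|R_j(se^{\mathrm i\theta})|$ one factor at a time.

Each of the at most five roots $\rho$ of $(t-\tau_j)Q_j(t)$ contributes the ratio $|s-\rho|/|se^{\mathrm i\theta}-\rho|=O(1)$. With $v=x-u$, a double root at $e^u$ and a double pole at $-e^u$ contribute, respectively,

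$$\frac{\cosh v-1}{\cosh v-\cos\theta}\qquad\text{and}\qquad\frac{\cosh v+\cos\theta}{\cosh v+1}.$$

Both are at most $\exp(-ce^{-|v|})$. Every element of $T$ supplies one of these factors. By (8),

$$|R_j(s)|\le Ce^{-cG(x)}\,|R_j(se^{\mathrm i\theta})|.$$

Substitute (3) on both sides, and use (2), (9) and $|Z_j(x)|\ge2\pi$. ∎

Together, these two lemmas determine $H$ up to a small error.

**Theorem 8.** *There is $\delta=C\ell^2\ge\ell$ such that $E_1,E_2\le1$ on $[\delta,A-\delta]$. Moreover, for $0\le x\le A$,*

$$\#\{u\in T:u\le x\}=\frac1{\pi^2}\int_0^xh(v)\,dv+O(A\ell^2),$$

*where*

$$h(v)=\begin{cases}\min(3v,\,A-v)&\text{if the pair is symmetric},\\ \min(v,\,A-v)&\text{if }\varepsilon=1.\end{cases}$$

*In these two cases, $N_j$ equals $3A^2/(16\pi^2)$ and $A^2/(8\pi^2)$ respectively, up to $O(A\ell^2)$.*

*Proof.* On $[0,A]$ we have $\xi_j\le\frac12$, and Lemma 5(a) gives $\xi_1+\xi_2\ge c/\ell$. Let $b=\max_kb_k$. Then, almost everywhere, $H'\ge1$ on $(0,b)$ and $H'\le-c/\ell$ on $(b,A)$.

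Put $d(x)=\min(x,A-x)$. Since $H(0)=0$ and $H(A)=O(\ell)$, we get $H(x)\ge c\,d(x)/\ell-C\ell$. Lemmas 6 and 7 now give

$$E_j(x)\le\exp\big(C\ell-c\,d(x)/\ell\big).$$

This proves the first assertion. Because $0\le\frac12-\xi_j\le\min(1,E_j)$ on $[0,A]$, it also gives $\int_0^A(\frac12-\xi_j)=O(\ell^2)$. Hence

$$H(x)=2\sum_k\min(x,b_k)-x+O(\ell^2).$$

Setting $x=A$ shows that $\sum_kb_k=A/2+O(\ell^2)$. If $\varepsilon=1$, then $b_1=A/2+O(\ell^2)$. If the pair is symmetric, then $b_1=b_2=A/4+O(\ell^2)$. In either case, $G=h+O(\ell^2)$ on $[0,A]$.

Each $u\in T$ contributes to $G(v)$ a term of size $O(e^{-|v-u|})$ and total integral $\pi^2$. By (8),

$$\int_0^xG=\pi^2\,\#\{u\in T:u\le x\}+O\big(G(0)+G(x)\big).$$

This proves the counting formula. Finally, $\int_0^Ah$ equals $3A^2/8$ or $A^2/4$, and $N_j=|T|/2+O(1)$ by Lemma 4. ∎

### 4.2 Continuous Relaxation

It remains to express $A$ and $\varepsilon$ in terms of the budgets. Constants may now depend on $m_1$ and $m_2$. The theorem is stated on the original scale $[0,1]$.

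**Theorem 9.** *Let $f$ be logistic and fix $0<m_2\le m_1<\frac12$. For all sufficiently large $\beta$, the continuous relaxation has a unique equilibrium $(\mu_1,\mu_2)$. The number of levels of either player is*

$$N_j=\begin{cases}\dfrac{3m_1^2\beta^2}{4\pi^2}+O(\beta)&\text{if }m_1=m_2,\\[3mm] \dfrac{m_1^2\beta^2}{2\pi^2}+O(\beta\log^2\beta)&\text{if }m_1>m_2.\end{cases}$$

*As $\beta\to\infty$, the pooled levels, counted with equal weight, converge in distribution to a triangular law on $[0,2m_1]$. Its mode is $m_1/2$ in the first case and $m_1$ in the second. The measures themselves converge to the General Lotto strategies:*

$$\mu_j\ \to\ \Big(1-\frac{m_j}{m_1}\Big)\delta_0+\frac{m_j}{m_1}\,\mathrm{Unif}[0,2m_1].$$

*Proof.* Work on the scale $[0,\beta]$ and take the pair from Lemma 2. We have $\ell=O(\log\beta)$. For equal budgets we may take $\ell=\log3$, by Lemma 5(b). Since $A\ge a_1$, the number $\delta$ in Theorem 8 is $o(A)$.

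*Step 1: the means.* Theorem 8 gives

$$1\ge V_j(A-\delta)\ge\lambda_j(A-\delta-1)+\kappa_j.$$

In particular, $\lambda_j=O(1/A)$. By (6), $\int_{A+\ell}^\infty p_j\le4$, so

$$1\le V_j(A+\ell)+4\lambda_j\le\lambda_j(A+\ell+4)+\kappa_j.$$

Hence $\lambda_jA+\kappa_j=1+O(\delta/A)$, and

$$1-V_j(x)=(1-\kappa_j)\Big(1-\frac xA\Big)+O(\delta/A)\qquad(\delta\le x\le A-\delta). \tag{13}$$

Since $\int_A^\infty(1-V_j)\le\log2$, equations (1) and (13) give

$$a_{j'}=(1-\kappa_j)\frac A2+O(\delta). \tag{14}$$

Both means are therefore at most $A/2+O(\delta)$.

*Step 2: the atoms at zero.* If $0\in S_j$, then (6) gives

$$\kappa_j=V_j(0)\le2V_j'(0)\le2\lambda_j,$$

and so $a_{j'}=A/2+O(\delta)$. This happens for at least one $j$, by Lemma 4. Thus $A=2a_1+O(\delta)$.

If $0\in S_1$, it follows that $a_1-a_2=O(\delta)$. For $m_1>m_2$ and large $\beta$ this is impossible, so $\varepsilon=1$.

Theorem 8 now gives the counts and the triangular laws. Equations (13) and (14) give the limits of the measures, because $V_j$ is the distribution function of $\mu_{j'}$ perturbed by logistic noise of fixed scale. Since $2m_1<1$, we have $A<\beta$ for large $\beta$. So the pair is feasible, and it is an equilibrium by Definition 3.

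*Step 3: uniqueness.* Let $\nu$ be any optimal strategy of player $j'$. The game is constant-sum, so $\nu$ and $\mu_j$ are best responses to each other.

Both $\nu$ and $\mu_{j'}$ are thus supported on the nonnegative zeros of $E_{j'}$. There are at most $N_j+1$ such zeros, since $\deg P_{j'}=2N_j+1$ and the positive zeros are multiple.

As in Lemma 2, player $j$ has a supporting line against $\nu$. It is tangent to the payoff curve at the points of $S_j^+\subset(0,\beta)$, so its slope $\tilde\lambda$ is positive. Let $\tilde E$ be the corresponding slack. Then $E_j-\tilde E$ is a rational function of $e^x$ whose numerator has degree at most $N_j+1$. It has at least $2(N_j-1)$ zeros, counted with multiplicity.

For $N_j\ge4$, it therefore vanishes identically. Comparing poles gives $\nu/\tilde\lambda=\mu_{j'}/\lambda_j$, and hence $\nu=\mu_{j'}$. ∎

The same count sharpens the linear lower bound of [3] to an asymptotic formula.

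**Corollary 10 (Hirshleifer's contest).** *Suppose that two players choose bids in $[0,\infty)$, and that bidding $x$ against $y$ pays $\sigma(\alpha(x-y))-x$. As $\alpha\to\infty$, the symmetric equilibrium has*

$$\frac{3\alpha^2}{16\pi^2}+O(\alpha)$$

*mass points.*

*Proof.* After multiplying bids by $\alpha$, a symmetric equilibrium is a symmetric KKT pair with $\lambda=1/\alpha$. Lemma 5(b) gives $\Lambda=3$ and $A=\alpha+O(1)$. Apply Theorem 8. ∎

### 4.3 Finitely Many Items

The *level distribution* of a mixed strategy in (CNK) is the law of the amount that it assigns to a uniformly random item.

**Corollary 11.** *Let $f$ be logistic, and fix $m_1$, $m_2$ and a sufficiently large $\beta$. As $n\to\infty$, the level distributions of any optimal strategies of player $j$ converge weakly to $\mu_j$. For all sufficiently large $n$, each of these distributions has at least $N_j$ support points, and no optimal strategy is a mixture of trine allocations.*

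*Proof.* Let $\mu$ be feasible for the relaxation. Averaging its quantile function over $n$ equal intervals gives a feasible allocation. The empirical distribution of this allocation is within $1/n$ of $\mu$ in Wasserstein-1 distance. Permute the allocation uniformly at random. Against a strategy with level distribution $\nu$, its payoff per item is then within $\beta/(4n)$ of the relaxed payoff of $\mu$ against $\nu$.

It follows that the value per item of (CNK) is within $\beta/(4n)$ of the value of the relaxation. It also follows that the level distribution $\nu_n$ of an optimal strategy is $\beta/(2n)$-optimal in the relaxation. By compactness and uniqueness, $\nu_n\to\mu_j$. For large $n$, the measure $\nu_n$ therefore charges each of $N_j$ disjoint neighborhoods of the atoms of $\mu_j$.

A trine allocation with an entry in $(0,m_j/2)$ must have at least a fraction $m_j/2$ of its entries equal to $1$. So a mixture of trine allocations satisfies

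$$\nu_n(\{1\})\ge\frac{m_j}2\,\nu_n\big((0,m_j/2)\big).$$

By Theorem 9, $\mu_j$ charges $(0,m_j/2)$ for large $\beta$, and its proof shows that $\mu_j(\{1\})=0$. The inequality therefore fails for large $n$. ∎

## 5 Conclusion and Future Work

With equal budgets, the trine structure found in [5] persists against a strategic opponent when the objective is shallow. For steep logistic objectives it fails, and the number of levels follows a quadratic law. The constant depends on whether one player or both leave some items unfunded.

These counts concern exact equilibria. In Corollary 11 the number of items grows while $\beta$ is fixed. We have not determined the number of levels for fixed $n$ and large $\beta$, or for budgets at which the upper bound $1$ is active.

The steep probit case is also open. Lemma 3 relies on the imaginary period of the logistic function, which the normal distribution function lacks. A formal saddle-point calculation suggests that the probit count has order $\beta^{4/3}$, and we offer this only as a conjecture. It would be interesting to know whether total positivity methods [1] can determine the exponent for a general class of objectives.
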